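# Decentralized collaborative continual learning: Minimax limits on the task-averaged deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we study how small the mean-square deviation (MSD) averaged across tasks can be made in decentralized continual learning with smooth, strongly convex losses. Each of $K$ agents sees $D$ samples from each of $T$ tasks, and the task minimizers have variance at most $V$. A recent analysis of replay-based diffusion bounds this metric by a bias term plus terms that shrink with the buffer size and the step-size. We show that the bias cannot be removed by any change of algorithm when the tasks are similar. Let $\kappa$ be the condition number, and let $\varepsilon^2\propto 1/(KD)$ be the error of learning one task. Suppose that $V$ is a small multiple of $\varepsilon^2/\kappa^2$ and that the dimension is a large multiple of $\Lambda=\min\{KD,\log_2 2T\}$. Then no strategy, even with unlimited memory and communication, has worst-case excess MSD appreciably below $(\kappa-1)^2V/(4\kappa)$. Equal-weight joint training attains this constant as $T$ grows. For arbitrary $V$, $\kappa\ge2$, and dimension at least $\max\{2,\Lambda\}$, the minimax excess is $\min\{\kappa V,\varepsilon\sqrt V,\varepsilon^2\}+\varepsilon^2/T$ up to absolute constants. This order is attained without replaying past tasks. Over long task sequences, the excess is therefore flat in $K$ at first, then decays as $K^{-1/2}$, and only later as $K^{-1}$. The hard instances are non-quadratic.

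**Index Terms**—Decentralized learning, continual learning, minimax lower bounds, Kantorovich inequality, moment matching.

## I. Introduction

Networks of phones, vehicles, and sensors are often asked to learn a sequence of related tasks from data that stay on the devices. In *decentralized learning*, agents refine local estimates and combine them with those of their neighbors [2]. In *continual learning*, one model must serve the current task as well as the earlier ones. A standard score for such a model is its squared distance to the task minimizers, averaged across tasks [3].

Zgheib, Antonini, and Nassif [1] recently combined the two settings. Their agents store each sample with probability $p$ and run diffusion, with step-size $\mu$, on a weighted sum of past and present risks. Their bound on the task-averaged MSD has three terms. One is $O(\mu)$. Another is $O(1/(KDp))$, and it carries the benefit of collaboration. They call the third an intrinsic bias.

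Part of that bias is the variance of the task minimizers, which every single model must pay. The rest arises because the minimizer of a sum of risks differs from the centroid of the individual minimizers, which is the best point for this metric. One may suspect that a better strategy would remove this second part, for instance by learning each task separately, correcting the estimates, and averaging them.

Several lines of work bear on this question. Known obstructions to continual learning mostly concern memory or computation [4], [5], whereas ours persists when both are unlimited. The displacement of the minimizer of a sum is a deterministic matter, governed by Kantorovich's inequality [6] and studied in [7]; see [8] for joint training under drift. The bias of averaged empirical minimizers is analyzed in [9], [10]. These displacement and bias results concern particular estimators.

The closest minimax result is that of Chen *et al.* [11]. They allow one model per task and show that, with the condition number treated as a constant, either pooling or separate training is rate-optimal. For a single model, we find a range of task variances, of relative width $\kappa^2$, in which the optimal rate is the geometric mean of the task variance and the single-task error. The method that attains it is of the proximal type used in meta-learning [12], [13]. Upper bounds of this geometric-mean form are known for the per-task excess risk [11], [12].

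Our lower bounds use moment matching [14], which also gives the minimax rates for learning a population of scalar parameters [15]. They borrow the use of high-dimensional packings from functional estimation [16], and they build a risk by smooth convex interpolation in the spirit of [17]. The exact constant comes from Tverberg's theorem [18], which supplies many indistinguishable hypotheses instead of two.

In the current work, we formulate the minimax problem in Sec. II. We prove in Sec. III that, for similar tasks in high dimension, every strategy pays the worst-case bias of joint training. We also give a lower bound for every level of similarity. We provide matching strategies in Sec. IV and derive the effect of collaboration in Sec. V. We are not aware of an earlier lower bound that establishes this constant or the intermediate regime.

**Notation.** The indices $k,t,i$ refer to agents, tasks, and samples. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th basis vector, and $\mathrm{TV}$ is total variation distance. We identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^M$. The symbol $\asymp$ denotes equality up to absolute constants.

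## II. Problem formulation

**(Problem setup).** During task $t\in\{1,\dots,T\}$, agent $k\in\{1,\dots,K\}$ observes $D$ samples $x_{k,t,i}$ from a distribution that may depend on $k$ and $t$. All samples are independent. The agent's risk is $J_{k,t}(w)=\mathbb E\,Q_{k,t}(w;x_{k,t,i})$, where $w\in\mathbb R^M$. As in [1], the $K$ risks of task $t$ have a common minimizer $w_t^o$. The centroid and the variance of these minimizers are

$$
\bar w\triangleq\frac1T\sum_{t=1}^Tw_t^o,\qquad V_T\triangleq\frac1T\sum_{t=1}^T\|w_t^o-\bar w\|^2 .
$$

**(Performance metric).** If agent $k$ holds $\widehat w_k$ after the last task, then the task-averaged MSD of [1] equals

$$
\frac1{TK}\sum_{t,k}\mathbb E\|w_t^o-\widehat w_k\|^2=V_T+\mathcal E,\qquad \mathcal E\triangleq\frac1K\sum_{k=1}^K\mathbb E\|\widehat w_k-\bar w\|^2. \tag{1}
$$

Only the *excess* $\mathcal E$ depends on the strategy.

**(Multi-objective target).** The method of [1] approximates

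$$
w_T^\star\triangleq\arg\min_w\sum_{t=1}^T\lambda^{T-t}\sum_{k=1}^KJ_{k,t}(w),\qquad\lambda\in[0,1]. \tag{2}
$$

Its steady-state MSD is bounded there by $2(V_T+\|w_T^\star-\bar w\|^2)+O(1/(KDp))+O(\mu)$.

**Assumption 1** *(Conditions on losses).* Each loss is twice continuously differentiable in $w$, with $0<\nu I_M\le\nabla^2Q_{k,t}(w;x)\le\delta I_M$.

**Assumption 2** *(Gradient moments at the minimizer).* For some $G>0$ and all $k,t$, we have $\mathbb E\|\nabla Q_{k,t}(w_t^o;x_{k,t,i})\|^2\le G^2$.

**Assumption 3** *(Task similarity).* We have $V_T\le V$.

Assumptions 1 and 2 imply the three assumptions of [1], so our lower bounds apply to the setting of that paper. They hold for regularized logistic regression with bounded features. They are stronger than those of [1], where individual losses need only be convex, and our upper bounds use this strengthening.

**(Admissible strategies).** A strategy is any randomized measurable rule that maps the loss functions and all $KDT$ samples to the estimates $\widehat w_k$. It may know $\nu,\delta,G$, and $V$. This covers every topology, every buffer policy, and centralized processing. We study

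$$
\mathcal R\triangleq\inf_{\text{strategies}}\ \sup_{\text{problems satisfying Assumptions 1–3}}\mathcal E .
$$

Throughout, we write

$$
n\triangleq KD,\qquad\kappa\triangleq\frac\delta\nu,\qquad\varepsilon^2\triangleq\frac{G^2}{\nu^2n},\qquad\Lambda\triangleq\min\{n,\log_22T\},
$$

$$
\Psi\triangleq\min\{\kappa V,\ \varepsilon\sqrt V,\ \varepsilon^2\}.
$$

## III. Lower bounds on the task-averaged MSD

### A. A family of indistinguishable task sequences

In our construction, all agents and tasks use the same loss

$$
Q(w;x)=F(w)-x^\top w, \tag{3}
$$

and tasks differ only in the mean $\theta$ of the data. We split the possible means into $N$ classes and draw all tasks from one class. The data will not reveal which class is in use. We then choose $F$ so that every minimizer carries a label of its class in a few additional coordinates. Averaging over tasks does not shrink the label, so any estimate of the centroid misses by about its length.

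For $\theta\in\mathbb R^m$ with $m\|\theta\|_\infty\le G$, define

$$
P_\theta(x=\pm Ge_j)=\frac1{2m}\Big(1\pm\frac{m\theta_j}G\Big),\qquad j=1,\dots,m.
$$

This distribution has mean $\theta$ and satisfies $\|x\|=G$. Given a prior $\pi$, draw $\theta_1,\dots,\theta_T$ independently from $\pi$, and then draw the $n$ samples of task $t$ from $P_{\theta_t}$. Let $\mathbf P_\pi$ denote the law of all the samples.

**Lemma 1** *(Indistinguishable mixtures).* Let the positive integers $m,L$ and the number $r>0$ satisfy

$$
L\le11n,\qquad m^2r^2\le L\nu^2\varepsilon^2/11. \tag{4}
$$

Let $\pi,\pi'$ be finitely supported priors on $[-r,r]^m$ with the same moments of total degree at most $L$. Then $\mathrm{TV}(\mathbf P_\pi,\mathbf P_{\pi'})\le\zeta_L$, where $\zeta_L=0$ if $L\ge n$ and $\zeta_L=T2^{-L}$ otherwise.

*Proof.* See Appendix A. ∎

For $N\ge2$ and $M\ge m+N-1$, let $u_1,\dots,u_N$ be the vertices of a regular simplex in coordinates $m+1,\dots,m+N-1$. Thus $\|u_h\|=1$, $\sum_hu_h=0$, and $u_h^\top u_{h'}=-1/(N-1)$ for $h\ne h'$. For $\nu<b<\delta$ and $\Delta>0$, define $\gamma>0$ by

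$$
\gamma^2\triangleq\Big(1-\frac1N\Big)\frac{(b-\nu)(\delta-b)}{\nu\delta}\cdot\frac{\Delta^2}{2b^2}. \tag{5}
$$

**Lemma 2** *(A risk with prescribed minimizers).* Let $\Theta_1,\dots,\Theta_N\subset\mathbb R^m$ be finite sets such that points in different sets are at distance at least $\Delta$. For every $\xi>0$, there is an infinitely differentiable $F$ with $\nu I_M\le\nabla^2F\le\delta I_M$ and the following property. For each $h$ and each $\theta\in\Theta_h$, the minimizer of $F(w)-\theta^\top w$ lies within distance $\xi$ of

$$
w_\theta\triangleq\theta/b+\gamma u_h .
$$

*Proof.* See Appendix B. ∎

**Lemma 3** *(From packings to lower bounds).* Suppose that (4) holds, that $M\ge m+N-1$, and that $mr^2\le b^2V$. If $[-r,r]^m$ contains $N\binom{m+L}m$ points at pairwise distances at least $\Delta$, then

$$
\mathcal R\ge(1-4\zeta_L)\gamma^2 .
$$

*Proof.* See Appendix C. ∎

### B. Minimax lower bounds

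**Theorem 1** *(Lower bound for similar tasks).* For every $\eta\in(0,1)$, there is a constant $C_\eta$, depending only on $\eta$, such that if $M\ge C_\eta\Lambda$ and $V\le\varepsilon^2/(C_\eta\kappa^2)$, then

$$
\mathcal R\ge(1-\eta)\,\frac{(\kappa-1)^2}{4\kappa}\,V. \tag{6}
$$

*Proof.* See Appendix D. ∎

By (1), the MSD can therefore be forced to exceed its ideal value $V_T$ by nearly the Kantorovich factor $(\kappa+1)^2/(4\kappa)$. When $M\ge C_\eta KD$, this holds for every number of tasks.

**Theorem 2** *(Lower bound at every level of similarity).* There is an absolute constant $c>0$ such that, for all $M\ge2$, $\kappa\ge2$, $V\ge0$, and all $K,D,T$,

$$
\mathcal R\ge c\left(\min\Big\{1,\frac M\Lambda\Big\}^2\,\Psi+\frac{\varepsilon^2}T\right). \tag{7}
$$

*Proof.* See Appendix E. ∎

In the hard instances, the agents are statistically identical and the gradient noise does not depend on $w$. The tasks are drawn independently from a fixed prior, so an adversarial task order plays no role.

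The steady-state analysis of [1] effectively gives the network the exact risk of the current task. This does not help when $T\gg\kappa$. Both (6) and the first term of (7) survive, with an additional factor $(1-1/T)^2/(1+\kappa/T)$, as shown at the end of Appendix C.

## IV. Strategies attaining the lower bounds

We denote the network's empirical risk on task $t$ by

$$
\widehat J_t(w)\triangleq\frac1n\sum_{k=1}^K\sum_{i=1}^DQ_{k,t}(w;x_{k,t,i}).
$$

Every minimization below involves a sum of $K$ smooth, strongly convex local costs. Over a connected graph, it can be solved to any accuracy without exchanging samples, for example by exact diffusion [19]. We do not count communication rounds.

### A. Joint training

The next result is a noisy form of the classical Kantorovich bound. Its role is to show that the constant in (6) cannot be increased.

**Theorem 3** *(Equal-weight joint training).* Under Assumptions 1–3, the minimizer of $\sum_t\widehat J_t$ satisfies

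$$
\sqrt{\mathcal E}\le\frac{\kappa-1}{2\sqrt\kappa}\sqrt V+\frac\varepsilon{\sqrt T}. \tag{8}
$$

*Proof.* See Appendix F. ∎

This estimator is the empirical version of (2) with $\lambda=1$. Since (8) holds for every $D$, a buffer of one sample per agent and task already gives the same leading term.

Equal weights matter here. Let $q_t\propto\lambda^{T-t}$ sum to one, and take scalar risks $\nu(w-w_t^o)^2/2$ with $w_t^o\propto q_t-1/T$. Then

$$
\|w_T^\star-\bar w\|^2=\Big(T\sum_tq_t^2-1\Big)V_T\ge\Big(T\,\frac{1-\lambda}{1+\lambda}-1\Big)V_T .
$$

For any fixed $\lambda<1$, the ratio of the excess to $V_T$ is thus unbounded in $T$.

### B. Learning without replay

Algorithm 1 regularizes each task toward the current model and then moves part of the way to the result. Agents discard their samples when a task ends, and only one vector is carried forward.

> **Algorithm 1: Damped proximal continual learning**
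>
> **Initialization:** choose $\tau\in[0,1/2]$ and set $\widehat w^{(1)}=\arg\min_w\widehat J_1(w)$.
>
> **For** $t=2,\dots,T$:
>
> - set $\tau_t=\max\{\tau,\frac2{t+2}\}$, $\ \beta_t=\nu\frac{1-\tau_t}{\tau_t}$, and $\alpha_t=\frac2{(t+2)\tau_t}$;
> - perform the **adaptation** step: $\psi_t=\arg\min_w\big\{\widehat J_t(w)+\frac{\beta_t}2\|w-\widehat w^{(t-1)}\|^2\big\}$;
> - perform the **damping** step: $\widehat w^{(t)}=(1-\alpha_t)\widehat w^{(t-1)}+\alpha_t\psi_t$.

**Theorem 4** *(Replay-free strategies).* Under Assumptions 1–3, the output $\widehat w^{(T)}$ of Algorithm 1 satisfies

$$
\mathcal E\le6\min\{\kappa,1/\tau\}\,V+8\tau\varepsilon^2+16\,\varepsilon^2/T, \tag{9}
$$

where $1/0=\infty$. The running average of the minimizers of $\widehat J_1,\dots,\widehat J_T$ satisfies $\mathcal E\le\varepsilon^2$. Choosing $\tau$, and choosing between the two strategies, according to $V$ gives

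$$
\mathcal R\le16\,(\Psi+\varepsilon^2/T). \tag{10}
$$

*Proof.* See Appendix G. ∎

## V. Impact of collaboration on the task-averaged MSD

Combining Theorems 1 and 3, and then Theorems 2 and 4, gives our main conclusion.

**Corollary 1** *(Minimax excess MSD).*

*i)* Under the conditions of Theorem 1, if also $(\kappa-1)^2VT/(4\kappa)\ge\varepsilon^2/\eta^2$, then

$$
(1-\eta)\frac{(\kappa-1)^2}{4\kappa}V\le\mathcal R\le(1+\eta)^2\frac{(\kappa-1)^2}{4\kappa}V .
$$

*ii)* If $\kappa\ge2$ and $M\ge\max\{2,\Lambda\}$, then

$$
\mathcal R\asymp\min\{\kappa V,\ \varepsilon\sqrt V,\ \varepsilon^2\}+\varepsilon^2/T .
$$

The dimension condition in part *ii)* is mild. For ten tasks, it holds as soon as $M\ge5$. Under this condition, unlimited replay of past tasks improves the worst-case excess by at most an absolute constant. Part *ii)* also shows that the restriction on $V$ in Theorem 1 has the right order, because $\Psi\ll\kappa V$ once $V\gg\varepsilon^2/\kappa^2$.

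To isolate the role of the network, let $V>0$ and $K_0\triangleq G^2/(\nu^2DV)$, so that $\varepsilon^2=VK_0/K$. Under the conditions of part *ii)*, and for $T\ge\varepsilon^2/\Psi$, there are three regimes:

| Network size | Order of $\mathcal R$ | A rate-optimal strategy |
|---|---|---|
| $K\le K_0/\kappa^2$ | $\kappa V$ | Joint training, or Algorithm 1 with $\tau=0$ |
| $K_0/\kappa^2\le K\le K_0$ | $V\sqrt{K_0/K}$ | Algorithm 1 with $\tau=\min\{\sqrt V/\varepsilon,1/2\}$ |
| $K\ge K_0$ | $VK_0/K$ | Separate training and averaging |

In the first regime, adding agents does not improve the order of the excess. Under the conditions of part *i)*, it does not even improve the leading constant. In the second regime, the excess decays only as $K^{-1/2}$. At $K=K_0/\kappa$, it is smaller by a factor of order $\sqrt\kappa$ than the guarantees for both joint training and averaging.

The factor $1/K$ proved in [1] concerns the distance between the replay solution and the target (2), and our results do not contradict it. They show that, for long task sequences, this factor carries over to the worst-case excess MSD only in the third regime.

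## VI. Conclusion

We determined the minimax excess of the task-averaged MSD for smooth, strongly convex losses, up to absolute constants, when $\kappa\ge2$ and $M\ge\max\{2,\Lambda\}$. For many similar tasks in high dimension, we also found the exact constant, which is that of equal-weight joint training. We do not claim that (7) is sharp when $M<\Lambda$. The hard risks are smooth, but their third derivatives are not uniformly bounded. They satisfy the assumptions of [1], but they give no lower bound for the quadratic case or for classes with a prescribed Hessian-Lipschitz constant.

## Appendix A: Proof of Lemma 1

Since $\nu^2\varepsilon^2=G^2/n$, condition (4) gives $m^2r^2/G^2\le L/(11n)\le1$. Hence $P_\theta$ is well defined on the cube. Its likelihood ratio with respect to $P_0$ equals $1\pm m\theta_j/G$ at $\pm Ge_j$. The $n$-sample likelihood ratios of $\theta$ and $\theta'$ therefore have inner product $(1+m\theta^\top\theta'/G^2)^n$ in $L^2(P_0^{\otimes n})$.

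Let $f$ be the difference between the two mixture likelihood ratios for one task, and let $\sigma=\pi-\pi'$. Then

$$
\|f\|_{L^2}^2=\sum_{d=0}^n\binom nd\iint\Big(\frac{m\theta^\top\theta'}{G^2}\Big)^d\,d\sigma(\theta)\,d\sigma(\theta').
$$

The terms with $d\le L$ vanish because the moments agree. If $L\ge n$, then $f=0$. Otherwise, we use $|m\theta^\top\theta'|/G^2\le L/(11n)$ and the fact that $|\sigma|$ has mass at most $2$:

$$
\|f\|_{L^2}^2\le4\sum_{d>L}\Big(\frac{en}d\cdot\frac L{11n}\Big)^d\le4\sum_{d>L}4^{-d}=\frac43\,4^{-L}.
$$

The total variation distance for one task is at most $\|f\|_{L^2}/2\le2^{-L}$. Subadditivity over the $T$ independent tasks completes the proof.

## Appendix B: Proof of Lemma 2

For $\theta\in\Theta_h$, define

$$
g_\theta\triangleq\theta-\nu w_\theta=\frac{b-\nu}b\,\theta-\nu\gamma u_h,
$$

$$
y_\theta\triangleq w_\theta-\frac{g_\theta}{\delta-\nu}=\frac1{\delta-\nu}\Big(\frac{\delta-b}b\,\theta+\delta\gamma u_h\Big).
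$$

Set $\chi\triangleq\frac{(b-\nu)(\delta-b)}{b^2(\delta-\nu)}$ and $A_\theta(y)\triangleq g_\theta^\top y-\frac\chi2\|\theta\|^2$. The simplex vertices are orthogonal to $\mathbb R^m$, so for $\theta'\in\Theta_{h'}$ we obtain

$$
A_\theta(y_\theta)-A_{\theta'}(y_\theta)=\frac\chi2\|\theta-\theta'\|^2-\frac{\nu\delta\gamma^2}{\delta-\nu}\big(1-u_h^\top u_{h'}\big).
$$

The subtracted term is zero if $h=h'$. By (5), it equals $\chi\Delta^2/2$ if $h\ne h'$. The difference is non-negative in both cases. Hence the convex function $f\triangleq\max_\theta A_\theta$ satisfies $g_\theta\in\partial f(y_\theta)$ for every $\theta$.

The Moreau envelope

$$
\widetilde f(w)\triangleq\min_y\Big\{f(y)+\frac{\delta-\nu}2\|w-y\|^2\Big\}
$$

is convex and has a $(\delta-\nu)$-Lipschitz gradient. Since $(\delta-\nu)(w_\theta-y_\theta)=g_\theta\in\partial f(y_\theta)$, the minimum at $w=w_\theta$ is attained at $y_\theta$. It follows that $\nabla\widetilde f(w_\theta)=g_\theta$. The function $F_0(w)\triangleq\frac\nu2\|w\|^2+\widetilde f(w)$ is therefore $\nu$-strongly convex, has a $\delta$-Lipschitz gradient, and satisfies $\nabla F_0(w_\theta)=\theta$.

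Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the ball of radius $\xi/\kappa$. Then $F$ has the required Hessian bounds, and $\|\nabla F(w_\theta)-\theta\|\le\delta\xi/\kappa=\nu\xi$. By strong convexity, the minimizer of $F(w)-\theta^\top w$ lies within $\xi$ of $w_\theta$.

## Appendix C: Proof of Lemma 3

We may assume that $4\zeta_L<1$. We may also assume that $mr^2<b^2V$. Indeed, shrinking all points by a common factor preserves the hypotheses, and that factor can then tend to one.

Tverberg's theorem [18] states that any $(N-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $N$ sets whose convex hulls have a common point. Map each packing point to the vector of its non-constant monomials of degree at most $L$. This vector has $d=\binom{m+L}m-1$ entries, so the theorem applies. We obtain disjoint subsets $\Theta_1,\dots,\Theta_N$ of the packing, and priors $\pi_h$ on $\Theta_h$ whose moments agree up to degree $L$.

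Take $F$ from Lemma 2 and use the loss (3), which satisfies Assumption 1. Fix $h$ and any $\theta_1,\dots,\theta_T\in\Theta_h$. Assumption 2 holds because $\nabla Q(w_t^o;x)=\theta_t-x$ has second moment $G^2-\|\theta_t\|^2$. Assumption 3 holds for small $\xi$, because

$$
V_T\le\frac1T\sum_t\|w_t^o-\gamma u_h\|^2\le\Big(\frac{r\sqrt m}b+\xi\Big)^2\le V .
$$

Moreover, the component of $\bar w$ in the simplex coordinates lies within $\xi$ of $\gamma u_h$.

Now fix a strategy. Take the simplex coordinates of $\frac1K\sum_k\widehat w_k$, and let $z$ be their projection onto the ball of radius $\gamma$. Let $\mathbb E_h$ denote expectation under $\mathbf P_{\pi_h}$ and the strategy's randomness. Since $0\le\|z-\gamma u_h\|^2\le4\gamma^2$, Lemma 1 and $\sum_hu_h=0$ give

$$
\frac1N\sum_h\mathbb E_h\|z-\gamma u_h\|^2\ge\mathbb E_1\Big[\frac1N\sum_h\|z-\gamma u_h\|^2\Big]-4\gamma^2\zeta_L\ge(1-4\zeta_L)\gamma^2 .
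$$

Projections do not increase distances, and the worst case is at least the prior average. By Jensen's and Minkowski's inequalities, some admissible problem therefore has $\sqrt{\mathcal E}\ge\gamma\sqrt{1-4\zeta_L}-\xi$. Letting $\xi\to0$ proves the lemma.

Finally, suppose that the last risk is revealed. Use the construction for the first $T-1$ tasks, and let the last risk be $\nu\|w\|^2/2$. The label in the centroid is then multiplied by $1-1/T$. Since $\Delta^2\le4mr^2$, relation (5) gives $\gamma^2\le\kappa V/2$, so that $V_T\le V+\gamma^2/T\le(1+\kappa/T)V$. Running the construction with $V/(1+\kappa/T)$ in place of $V$ gives the factor stated in Sec. III.

## Appendix D: Proof of Theorem 1

The claim is trivial if $\kappa=1$ or $V=0$. Otherwise, set

$$
a=\eta/3,\qquad N=\lceil3/\eta\rceil,\qquad L=\min\{n,\lceil\log_2(12T/\eta)\rceil\}.
$$

Then $4\zeta_L\le\eta/3$. Choose an integer $c_\eta\ge1$ with $a^2c_\eta/2\ge\ln\big(Ne(c_\eta+1)\big)$, and let $m=c_\eta L$.

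Take a maximal subset of $\{\pm1\}^m$ whose pairwise inner products are at most $am$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-a^2m/2}$ of the sign vectors. The size of the subset is therefore at least

$$
e^{a^2m/2}\ge N\big(e(c_\eta+1)\big)^L\ge N\binom{m+L}m .
$$

Let $b=(\nu+\delta)/2$, and scale these vectors by $r$, where $mr^2=b^2V$. Their pairwise squared distances are at least $\Delta^2=2(1-a)b^2V$.

We have $m^2r^2\le c_\eta L\delta^2V$, so (4) holds whenever $V\le\varepsilon^2/(11c_\eta\kappa^2)$. Since $\Lambda\ge1$, the required dimension $c_\eta L+N-1$ is at most $C_\eta\Lambda$ for a large enough $C_\eta\ge11c_\eta$. For our choice of $b$,

$$
\frac{(b-\nu)(\delta-b)}{\nu\delta}=\frac{(\kappa-1)^2}{4\kappa}.
$$

Lemma 3 now gives $\mathcal R\ge(1-\eta/3)^3(\kappa-1)^2V/(4\kappa)$, which implies (6).

## Appendix E: Proof of Theorem 2

It suffices to bound $\mathcal R$ from below by each term of (7) separately.

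For the second term, let all tasks be identical, with loss $\nu\|w\|^2/2-x\,e_1^\top w$. Let the scalar $x$ be Gaussian with variance $G^2$ and mean $\pm\nu\omega$, where $\omega=\varepsilon/(2\sqrt T)$. Then $V_T=0$ and $\bar w=\pm\omega e_1$. The two laws of the $nT$ samples have Kullback–Leibler divergence $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Since $(z-\omega)^2+(z+\omega)^2\ge2\omega^2$ for all $z$, we obtain $\mathcal R\ge\omega^2/2=\varepsilon^2/(8T)$.

For the first term, assume that $V>0$. Take $N=2$ and

$$
L_0=\min\{n,\lceil\log_28T\rceil\},\qquad m=\min\{M-1,L_0\},\qquad\ell=\lceil L_0/m\rceil,\qquad L=m\ell .
$$

Then $L_0\le L\le2n$ and $\zeta_L\le1/8$. Since $L_0\le4\Lambda$, we also have $\ell\le16\max\{1,\Lambda/M\}$.

Let $b=q\nu$ with $q\in[3/2,3\kappa/4]$, and set

$$
mr^2=\tfrac1{11}\min\{b^2V,\nu^2\varepsilon^2\},\qquad\Delta=\frac{r\sqrt m}{23\ell}.
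$$

Condition (4) holds, and so does $mr^2\le b^2V$. The balls of radius $\Delta$ around a maximal $\Delta$-separated subset of $[-r,r]^m$ cover the cube. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so this subset has size at least

$$
\Big(\frac{46\ell}{\sqrt{2\pi e}}\Big)^m\ge(4e\ell)^m\ge2\big(e(1+\ell)\big)^m\ge2\binom{m+L}m .
$$

Since $(b-\nu)/b\ge1/3$ and $(\delta-b)/\delta\ge1/4$, Lemma 3 yields

$$
\mathcal R\ge\frac{\Delta^2}{96\,\nu b}=\frac{\min\{qV,\ \varepsilon^2/q\}}{96\cdot11\cdot23^2\,\ell^2}.
$$

Choose $q$ as the point of $[3/2,3\kappa/4]$ nearest to $\varepsilon/\sqrt V$. The minimum in the numerator equals $\varepsilon\sqrt V$ if $\varepsilon/\sqrt V$ lies in this interval. It equals $2\varepsilon^2/3$ if $\varepsilon/\sqrt V$ lies below the interval, and $3\kappa V/4$ if it lies above. In every case it is at least $2\Psi/3$, which proves (7).

## Appendix F: Proof of Theorem 3

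Let $s_t\triangleq\nabla\widehat J_t(w_t^o)$. These vectors are independent and zero-mean, and $\mathbb E\|s_t\|^2\le G^2/n=\nu^2\varepsilon^2$. By the mean-value theorem,

$$
\nabla\widehat J_t(w)=s_t+H_t(w-w_t^o), \tag{11}
$$

where $H_t$ is a symmetric matrix, depending on $w$ and on the data, with $\nu I_M\le H_t\le\delta I_M$.

Let $\widehat w$ minimize $\sum_t\widehat J_t$, and put $\bar s=\frac1T\sum_ts_t$ and $b=(\nu+\delta)/2$. Averaging (11) at $w=\widehat w$ gives

$$
b(\widehat w-\bar w)=-\bar s-\frac1T\sum_t(H_t-bI_M)(\widehat w-w_t^o).
$$

We have $\|H_t-bI_M\|\le(\delta-\nu)/2$ and $\frac1T\sum_t\|\widehat w-w_t^o\|^2\le V+\|\widehat w-\bar w\|^2$. Therefore

$$
\phi(\|\widehat w-\bar w\|)\le\|\bar s\|,\qquad\text{where }\ \phi(x)\triangleq bx-\frac{\delta-\nu}2\sqrt{V+x^2}.
$$

On $[0,\infty)$, the function $\phi$ has slope at least $\nu$, and it vanishes at $x_0=(\kappa-1)\sqrt V/(2\sqrt\kappa)$. Hence $\|\widehat w-\bar w\|\le x_0+\|\bar s\|/\nu$. Minkowski's inequality and $\mathbb E\|\bar s\|^2\le\nu^2\varepsilon^2/T$ give (8).

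## Appendix G: Proof of Theorem 4

By (11), the minimizer of $\widehat J_t$ lies within $\|s_t\|/\nu$ of $w_t^o$. Jensen's inequality then gives $\mathcal E\le\varepsilon^2$ for the running average.

We now consider Algorithm 1. Define

$$
a_t\triangleq\mathbb E\|\widehat w^{(t)}-\bar w\|^2,\qquad v_t\triangleq\|w_t^o-\bar w\|^2,\qquad\rho\triangleq\min\{\kappa,1/\tau\}.
$$

The preceding bound gives $a_1\le2v_1+2\varepsilon^2$. For $t\ge2$, we have $0<\tau_t\le1/2$ and $0<\alpha_t\le1$. Apply (11) at $w=\psi_t$, and set $S=H_t(H_t+\beta_tI_M)^{-1}$ and $f=s_t/\beta_t$. The optimality condition for $\psi_t$ reads

$$
\psi_t-\widehat w^{(t-1)}=-(I_M-S)f-S\big(\widehat w^{(t-1)}-w_t^o\big).
$$

Substituting this into the damping step, we obtain

$$
\widehat w^{(t)}-\bar w=(I_M-\alpha_tS)\big(\widehat w^{(t-1)}-\bar w-\alpha_tf\big)+\alpha_tS\big(w_t^o-\bar w+(1-\alpha_t)f\big).
$$

The matrix $S$ is symmetric, with eigenvalues in $[\tau_t,\min\{1,\kappa\tau_t\}]$. Convexity of the square, applied in each coordinate of an eigenbasis of $S$, gives

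$$
\begin{aligned}
\|\widehat w^{(t)}-\bar w\|^2\le{}&(1-\alpha_t\tau_t)\,\|\widehat w^{(t-1)}-\bar w-\alpha_tf\|^2\\
&+\alpha_t\min\{1,\kappa\tau_t\}\,\|w_t^o-\bar w+(1-\alpha_t)f\|^2 .
\end{aligned}
$$

The right-hand side no longer involves $S$. The vector $f$ is zero-mean and independent of $\widehat w^{(t-1)}$, and $\mathbb E\|f\|^2\le4\tau_t^2\varepsilon^2$. Using $\alpha_t^2+\alpha_t(1-\alpha_t)^2\le\alpha_t$ and $\alpha_t\tau_t=2/(t+2)$, we find

$$
a_t\le\frac t{t+2}\,a_{t-1}+\frac2{t+2}\big(\rho v_t+4\tau_t\varepsilon^2\big).
$$

Multiply by $(t+2)(t+1)$ and use $\tau_t\le\tau+2/(t+2)$:

$$
(t+2)(t+1)a_t\le(t+1)t\,a_{t-1}+2(T+1)(\rho v_t+4\tau\varepsilon^2)+16\varepsilon^2 .
$$

Since $\rho\ge1$, we also have $6a_1\le6(T+1)\rho v_1+16\varepsilon^2$. Summing over $t$ and using $\sum_tv_t\le TV$ gives

$$
(T+2)(T+1)a_T\le T(T+1)(6\rho V+8\tau\varepsilon^2)+16T\varepsilon^2,
$$

which implies (9).

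To obtain (10), use $\tau=0$ when $\Psi=\kappa V$, and use the running average when $\Psi=\varepsilon^2$. In the remaining case, $\Psi=\varepsilon\sqrt V$ and $\sqrt V\le\varepsilon$. The choice $\tau=\min\{\sqrt V/\varepsilon,1/2\}$ then bounds the first two terms of (9) by $16\varepsilon\sqrt V$. Indeed, they are at most $14\varepsilon\sqrt V$ if $\sqrt V\le\varepsilon/2$, and at most $12V+4\varepsilon^2\le16\varepsilon\sqrt V$ if $\varepsilon/2\le\sqrt V\le\varepsilon$.
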